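\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[english]{babel}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\R}{\mathsf{R}}

\begin{document}
\title{The price of strengthening neighbourhood substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the binary constraint satisfaction problem, neighbourhood substitution removes the same number of values in whatever order it is applied. Cooper's strengthenings of it lose this property. We show that the loss is unavoidable for a general class of rules. Consider any rule that subsumes neighbourhood substitution, is justified by modifying solutions within a bounded distance, and satisfies four closure conditions which hold for all of Cooper's rules. Suppose that, in even one instance, it eliminates a value that is neither inconsistent nor fully substitutable in Freuder's sense. Then there are instances with $N$ values and bounded domains on which one order converges after $O(1)$ eliminations while another makes $\Omega(N)$, and the optimum is NP-hard to approximate within $N^{1-\varepsilon}$ for every $\varepsilon>0$. Full substitution is the strongest order-independent rule in this class.
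\end{abstract}

\section{Introduction}

A value can be removed from an instance of the constraint satisfaction problem (CSP) whenever some solution, if there is one, does without it. Freuder~\cite{freuder} observed that this is the case for a value $b$ if one other value $a$ can take its place in every solution. We call the rule that eliminates such values, together with values that occur in no solution, \emph{full substitution} (FS). Its best-known tractable special case is neighbourhood substitution (NS), in which $a$ and $b$ are compared one constraint at a time. The result of applying NS until convergence is unique up to isomorphism~\cite{ns}, so a solver need not consider which elimination to perform first.

Cooper~\cite{cooper} introduced three stronger polynomial-time rules for binary CSPs. Snake substitution (SS) lets neighbouring variables change when $b$ is replaced. For example, it eliminates $x=0$ given the single constraint $x=y$ on boolean domains. Conditioned neighbourhood substitution (CNS) lets the replacement depend on another variable. It eliminates $x=0$ given $x\in\{0,1,2\}$, $y\in\{1,2\}$ and the constraint $(x=0)\vee(x=y)$. Neither elimination is a full substitution. The third rule, snake-conditioned snake substitution (SCSS), combines both ideas. For each of the three, Cooper showed that the order of eliminations matters and that finding a longest sequence is NP-hard. One might hope that a better-designed rule, whether more cautious or more powerful, would go beyond substitution without this drawback.

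We prove that no \emph{stable} rule subsuming NS does so. Stability has two parts. First, the rule is \emph{local}: a solution that uses an eliminated value can be repaired within a bounded distance in the constraint graph. Second, an elimination is not blocked by four kinds of harmless change to the instance, such as giving the other values of the same variable more supports. No assumption is made about the form of the rule, how much of the instance it inspects, or its running time. NS, SS, CNS, SCSS and FS are all stable.

If a stable rule subsumes NS and makes a single elimination that FS cannot make, then it is almost as sensitive to order as a rule can be. On instances with $N$ values and bounded domains, convergent sequences may have length $O(1)$ or $\Omega(N)$, and the maximum length is NP-hard to approximate within $N^{1-\varepsilon}$. On the other hand, the number of eliminations made by FS does not depend on their order. Thus FS marks the exact limit of order-independent stable strengthenings of NS. The lower bounds also hold for every local rule that subsumes SS, whether or not it is stable.

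The closest earlier results are the two NP-hardness theorems of~\cite{cooper}, which concern exact optimisation for three particular rules. We borrow two devices from their proofs: paths of inequalities that transmit eliminations, and equality constraints that protect values. Limits of other kinds are also known. Cohen, Cooper, Escamocher and \v{Z}ivn\'y~\cite{jcss} classified the value-elimination rules given by forbidding one irreducible existential pattern. Bordeaux, Cadoli and Mancini~\cite{bcm} and Freuder and Wallace~\cite{fw} studied which generalisations of substitutability can be inferred from part of an instance. General sufficient conditions for order independence are known for the analogous elimination of dominated strategies in games~\cite{apt}. Our result is a necessary condition.

Section~\ref{sec:defs} defines stable rules. In Section~\ref{sec:elim} we show that FS is order-independent, and that a stable rule which is not subsumed by FS contains a weak form of either CNS or SS. Section~\ref{sec:switch} uses these two weak forms to build instances in which an irrevocable choice has to be made. The lower bounds follow in Section~\ref{sec:optimal}.

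\section{Definitions} \label{sec:defs}

A \emph{binary CSP instance} $I$ has a finite set $X$ of at least two variables, a finite non-empty domain $\D(x)$ for each $x\in X$, and a relation on each pair of distinct variables which specifies the \emph{compatible} pairs of values. A \emph{solution} assigns pairwise compatible values to all variables. The \emph{size} of $I$ is $N=\sum_x|\D(x)|$. Two variables are \emph{neighbours} if some pair of their values is incompatible, and distances are measured in the resulting constraint graph. In our constructions, all pairs that are not explicitly forbidden are compatible.

The \emph{supports} of $b\in\D(x)$ are the values of other variables that are compatible with $b$. For $y\neq x$ and $d,e\in\D(y)$, we write $d\preceq_x e$ if every support of $d$ at a variable other than $x$ is a support of $e$. We say that $a\in\D(x)$ \emph{absorbs} $d\in\D(y)$ if $a$ is compatible with some $e\in\D(y)$ such that $d\preceq_x e$. In this terminology the rules of~\cite{freuder,cooper} are as follows.

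\begin{definition} \label{def:rules}
Let $b\in\D(x)$, and let $a$ range over $\D(x)\setminus\{b\}$. The value $b$ can be eliminated by
\begin{itemize}
\item[$\bullet$] \emph{NS} if some $a$ is compatible with all supports of $b$;
\item[$\bullet$] \emph{SS} if some $a$ absorbs all supports of $b$;
\item[$\bullet$] \emph{CNS} if there is a variable $y\neq x$ such that, for each support $c$ of $b$ at $y$, some $a$ is compatible with $c$ and with all supports of $b$ outside $y$;
\item[$\bullet$] \emph{SCSS} if there is a variable $y\neq x$ such that, for each support $c$ of $b$ at $y$, some $a$ absorbs $c$ and all supports of $b$ outside $y$;
\item[$\bullet$] \emph{FS} if $b$ occurs in no solution, or there is an $a$ such that every solution with $x=b$ remains a solution when $b$ is replaced by $a$.
\end{itemize}
\end{definition}

In general, a \emph{rule} is any set of triples $(I,x,b)$ with $b\in\D(x)$ that is invariant under renaming variables and values. We say that the rule eliminates $b$ from $\D(x)$ in $I$. One rule \emph{subsumes} another if it contains it.

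\begin{definition} \label{def:reach}
The elimination of $b$ from $\D(x)$ in $I$ is \emph{$\rho$-local} if, for each solution $s$ with $s(x)=b$, there is a solution $s'$ with $s'(x)\neq b$ that agrees with $s$ on all variables at distance greater than $\rho$ from $x$. A rule is \emph{local} if there is an integer $\rho\geq 0$ such that all its eliminations are $\rho$-local. The least such $\rho$ is its \emph{reach}.
\end{definition}

Local rules preserve satisfiability. We consider sequences of eliminations only on satisfiable instances, so no domain becomes empty. A sequence of eliminations by a rule is \emph{convergent} if the rule cannot extend it. A rule is \emph{order-independent} if, on each satisfiable instance, all convergent sequences have the same length. This asks for less than uniqueness of the result up to isomorphism.

We need two standard operations. Let $K$ be an instance whose variables include the variables $X$ of $I$. In the \emph{product} $I\times K$, a variable $y\in X$ has domain $\D_I(y)\times\D_K(y)$ and the other variables have their domains in $K$. Two values are compatible if their $K$-components are compatible and, when both variables belong to $X$, so are their $I$-components. If $\D_K(x)$ is a singleton, we identify the domain of $x$ in the product with $\D_I(x)$.

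A \emph{retract} of $I$ is obtained by restricting to subdomains $\D'(y)\subseteq\D(y)$ for which there are maps $r_y:\D(y)\to\D'(y)$ that fix each value of $\D'(y)$ and send compatible pairs to compatible pairs. For example, an elimination by NS produces a retract.

\begin{definition} \label{def:stable}
A rule is \emph{stable} if it is local and, whenever it eliminates $b$ from $\D(x)$ in $I$, it still does so after any one of the following changes.
\begin{description}
\item[(S1)] A support is removed from $b$, a support is added to another value of $x$, or a new value with arbitrary supports is added to $\D(x)$.
\item[(S2)] $I$ is replaced by a product $I\times K$, where $\D_K(x)$ is a singleton.
\item[(S3)] $I$ is replaced by a retract in which $\D(x)$ is unchanged.
\item[(S4)] A value is deleted from a non-singleton domain $\D(y)$, where the distance from $x$ to $y$ exceeds the reach of the rule.
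\end{description}
\end{definition}

Thus a stable rule is not blocked by making $b$ worse or its rivals better, by superimposing a problem in which the value of $x$ plays no part, by folding values of other variables into their substitutes, or by deleting values of variables that never need to be changed.

\begin{proposition} \label{prop:stable}
NS, CNS and FS are stable rules of reach $0$. SS and SCSS are stable rules of reach $1$.
\end{proposition}

\begin{proof}
For NS, CNS and FS, a solution is repaired by changing $x$ alone. The proof of~\cite[Theorem~1]{cooper} repairs a solution after an SCSS elimination by assigning some $a\neq b$ to $x$ and changing only those other variables whose values are incompatible with $a$. These are neighbours of $x$. Hence SCSS, and SS which it subsumes, have reach at most $1$. The example $x=y$ shows that their reach is not $0$.

Consider NS, SS, CNS and SCSS. Condition (S1) holds because $\preceq_x$ does not depend on the constraints on $x$. For (S2), let $(d,k)$ be a support of $b$ in the product. If $a$ is compatible with $e$ in $I$, then it is compatible with $(e,k)$, and $d\preceq_x e$ implies $(d,k)\preceq_x(e,k)$. So compatibility with $d$ and absorption of $d$ both carry over to $(d,k)$. At the new variables, all values of $x$ have the same supports.

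For NS and CNS, deleting values of variables other than $x$ only removes requirements, which gives (S3) and (S4). For SS and SCSS, suppose that $a$ absorbs $d\in\D'(y)$ by means of $e$. In the retract, $r_y(e)$ is compatible with $a$ and with every remaining support of $d$ outside $x$, because all these values are fixed. This gives (S3). For (S4), the values of a variable at distance greater than $1$ are compatible with every $a$, and deleting some of them can only enlarge the relations $\preceq_x$ at the other variables.

For FS, the changes (S1), (S3) and (S4) create no new solution with $x=b$, and the substitute of $b$ remains valid. Condition (S2) holds because a solution of $I\times K$ is a pair consisting of a solution of $I$ and a solution of $K$. \qed
\end{proof}

\section{Value elimination} \label{sec:elim}

We begin with the positive side of the boundary. The proof is the usual exchange argument (compare~\cite{ns,apt}).

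\begin{theorem} \label{thm:FS}
FS is order-independent.
\end{theorem}

\begin{proof}
For $b\in\D(x)$, let $\mathrm{Sol}(b)$ be the set of assignments to $X\setminus\{x\}$ that form a solution with $x=b$. In a satisfiable instance, FS eliminates $b$ if and only if $\mathrm{Sol}(b)\subseteq\mathrm{Sol}(a)$ for some $a\in\D(x)\setminus\{b\}$. In particular, its behaviour depends only on the domains and the set of solutions.

Suppose that two different eliminations are possible, of $b\in\D(x)$ and of $c\in\D(y)$. If $x=y$ and $\mathrm{Sol}(b)=\mathrm{Sol}(c)$, then the two resulting instances have the same domains and solutions up to renaming. In all other cases, each elimination remains possible after the other. Indeed, if $x\neq y$, then discarding the assignments that use $c$ preserves the inclusion $\mathrm{Sol}(b)\subseteq\mathrm{Sol}(a)$. If $x=y$ and the substitute of $b$ is $c$, then $\mathrm{Sol}(b)\subsetneq\mathrm{Sol}(c)$, so the substitute of $c$ differs from $b$ and serves for $b$ as well. The theorem follows by induction on the size of the instance. \qed
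\end{proof}

Now suppose that we know only one elimination made by a stable rule, and that it is not a full substitution. The instance in which it occurs may be arbitrarily complicated. The next two lemmas strip away its structure, leaving only a finite set $Y$ of variables, a finite non-empty index set $A$, and a variable $y_a\in Y$ for each $a\in A$. We call these data a \emph{template}. The first lemma says that a rule of reach $0$ contains a weak form of conditioning.

\begin{lemma} \label{lem:cond}
Let $\Q$ be a stable rule of reach $0$ that is not subsumed by FS. There is a template with $|Y|\geq 2$ such that $\Q$ eliminates $b$ from $\D(x)$ in every instance $J$ with the following properties.
\begin{enumerate}
\item The variables of $J$ other than $x$ include $Y$. Each value of each variable of $Y$ has a label in $A$, and compatible values of distinct variables of $Y$ have the same label.
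\item There are distinct values $t_a\in\D(x)\setminus\{b\}$ $(a\in A)$ such that $t_a$ is compatible with all supports of $b$, except possibly for values of $y_a$ with label $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $(I,x,b)$ in $\Q$ but not in FS. By (S2) we may add an unconstrained variable, so we can assume that $Y=X\setminus\{x\}$ has at least two elements. Let $A=\D_I(x)\setminus\{b\}$. This set is non-empty, since $b$ occurs in a solution and $\Q$ is local. No $a\in A$ is a full substitute for $b$. So for each $a$ there are a solution $s_a$ of $I$ with $s_a(x)=b$ and a variable $y_a$ such that $a$ is incompatible with $s_a(y_a)$.

Given $J$, let $K$ be $J$ with the domain of $x$ reduced to $\{b\}$. By (S2), $\Q$ eliminates $b$ in $I\times K$. For each $y\in Y$ and each $k\in\D_K(y)$, keep only one pair with second component $k$, namely $(s_a(y),k)$ where $a$ is the label of $k$. Since the reach is $0$, (S4) shows that $\Q$ still eliminates $b$.

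Identify each remaining pair with its second component. Values of two variables of $Y$ that are compatible in $K$ have the same label, so their first components come from the same solution of $I$. Hence the constraints not involving $x$ are exactly those of $J$. The supports of $b$ are also those of $J$. The supports of $a\in A$ are among those of $b$ and include no value of $y_a$ with label $a$, so they are all supports of $t_a$ in $J$. After renaming $a$ as $t_a$, we therefore obtain $J$ by changes of type (S1). \qed
\end{proof}

The second lemma says that a rule of positive reach contains a weak form of snake substitution.

\begin{lemma} \label{lem:snake}
Let $\Q$ be a stable rule of positive reach. There is a template such that $\Q$ eliminates $b$ from $\D(x)$ in every instance $J$ with the following properties.
\begin{enumerate}
\item The variables of $J$ other than $x$ include $Y$. Each $y\in Y$ has two distinct values $\lambda_y,\mu_y$ with $\lambda_y\preceq_x\mu_y$.
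\item There are distinct values $t_a\in\D(x)\setminus\{b\}$ $(a\in A)$ such that $t_a$ is compatible with all supports of $b$ outside $Y$, and with all values of all variables of $Y$ except possibly the value $\lambda_{y_a}$ of $y_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since the reach is positive, there are $(I,x,b)\in\Q$ and a solution $s$ with $s(x)=b$ that cannot be repaired by changing $x$ alone. Let $Y=X\setminus\{x\}$ and $A=\D_I(x)\setminus\{b\}$, which is again non-empty. For each $a\in A$ choose $y_a$ such that $a$ is incompatible with $s(y_a)$.

Given $J$, form $K$ by replacing the domain of $x$ with a single value, whose supports are all values of the variables of $Y$ and the supports of $b$ outside $Y$. In $I\times K$, make each $a\in A$ compatible with every pair $(s(y),k)$ such that $y\in Y$ and $k\neq\lambda_y$. By (S2) and (S1), $\Q$ eliminates $b$ in the resulting instance. For $y\in Y$ define
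\[
r_y(e,k)=\begin{cases}
(s(y),\mu_y) & \text{if $k=\lambda_y$ and $e\neq s(y)$},\\
(s(y),k) & \text{otherwise},
\end{cases}
\]
and let $r_y$ be the identity for $y\notin Y$. These maps fix their images pointwise. We check that they preserve compatibility.

Take first a compatible pair not involving $x$. The $I$-components of its image come from the solution $s$. Each $K$-component is unchanged or moves from $\lambda_y$ to $\mu_y$, which preserves compatibility by $\lambda_y\preceq_x\mu_y$, applied to one end of the pair at a time. Now take a pair on $x$ and $y\in Y$. The value $b$ is compatible with every $(s(y),k)$. Each $a\in A$ is compatible with every $(s(y),k)$ for which $k\neq\lambda_y$, and the only value mapped to $(s(y),\lambda_y)$ is that value itself. All other pairs are fixed.

By (S3), $\Q$ eliminates $b$ in the retract. Identify $(s(y),k)$ with $k$. The constraints not involving $x$ are now those of $J$, and $b$ has at least the supports that it has in $J$. Each $a\in A$ is incompatible with $\lambda_{y_a}$ by the choice of $y_a$, so its supports are all supports of $t_a$ in $J$. As before, we obtain $J$ by changes of type (S1). \qed
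\end{proof}

\section{Switches} \label{sec:switch}

We now build instances in which a rule can eliminate either of two values but cannot eliminate both. To show that an elimination is possible we use only NS and the two lemmas above. To show that it is impossible we use only locality. Throughout this section we fix $\rho\geq 0$ and put $L=2\rho+1$. A sequence of eliminations is \emph{$\rho$-local} if each step is $\rho$-local in the instance to which it is applied.

\subsection{Wildcards and wires}

Our first construction lets us reason about one part of an instance while ignoring the rest. A \emph{marked instance} is an instance $B$ together with a partition of its variables into \emph{blocks} and a set of \emph{pinned} values, at most one in each domain. The other values are \emph{ordinary}. A \emph{partial solution} is an assignment of pairwise compatible values to a union of blocks. We require each value to occur in a partial solution. Unless stated otherwise, blocks are singletons and values are ordinary.

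The instance $B^*$ is obtained from $B$ in two steps.
\begin{itemize}
\item[$\bullet$] Add a \emph{wildcard} $*$ to each domain. It is compatible with all values of variables in other blocks, and only with $*$ at variables in its own block. Each value now has one of three \emph{types}: ordinary, pinned or wildcard.
\item[$\bullet$] For each variable $v$ of $B$, add a path of new variables $v^0,\ldots,v^L$ joined by equality constraints. Their domain is the set of types occurring in $\D(v)$, and $v^0$ is constrained to be the type of the value of $v$.
\end{itemize}
Solutions of $B^*$ correspond bijectively to partial solutions of $B$, with $*$ standing for ``unassigned''. In particular, every value of $B^*$ occurs in a solution. Neither the wildcards nor the new paths distinguish between two ordinary values of the same variable. From now on, distances are measured in $B^*$ before any eliminations. The new paths are pendant, so they create no shortcuts.

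\begin{lemma} \label{lem:wild}
A $\rho$-local sequence on $B^*$ eliminates only ordinary values of $B$, and never the last ordinary value of a variable. Suppose that one of its steps eliminates $b$ from $\D(v)$. Let $\sigma$ be a partial solution with $\sigma(v)=b$ whose values are all present just before this step. Then there is a partial solution $\sigma'$ on the same variables, also using only values present at that time, such that
\begin{enumerate}
\item $\sigma'(v)\neq b$;
\item $\sigma$ and $\sigma'$ use the same pinned values;
\item any two variables on which $\sigma$ and $\sigma'$ differ are at distance less than $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Eliminations cannot decrease distances. Hence, at every step, any two variables on which the solutions $s$ and $s'$ of Definition~\ref{def:reach} differ are at distance at most $2\rho<L$. Changing the type of the value of a variable $u$ would change both $u^0$ and $u^L$, which are at distance $L$. So $s$ and $s'$ give values of the same type to each variable of $B$.

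Initially each type in $\D(u)$ is realised by some solution, and it follows that this remains true throughout the sequence. Thus $u$ keeps a value of each of its types and the variables $u^i$ keep all their values. This proves the first assertion. For the second, let $s$ be the solution corresponding to $\sigma$ and let $\sigma'$ be the partial solution corresponding to $s'$. \qed
\end{proof}

We call $\sigma'$ a \emph{repair} of $\sigma$. To prove that certain values survive, we will consider the first of them to be eliminated and exhibit a partial solution that has no repair.

Most of our variables will have a value $1$ and one or more values called \emph{zeros}. An \emph{arrow} $p\to q$ is the constraint of $B$ that allows exactly the pairs $(1,1)$, $(\text{zero},1)$ and $(\text{zero},\text{zero})$. Thus $p=1$ forces $q=1$ when both are assigned. A \emph{wire} is a directed path of arrows on variables with domain $\{0,1\}$. Suppose that a boolean variable $q$ has no pinned value and that all its constraints are arrows. Once $1$ has been eliminated from every $p$ with $p\to q$, NS eliminates $1$ from $\D(q)$ in favour of $0$. So eliminations of the value $1$ travel forwards along wires.

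Let $S$ be a marked instance containing two disjoint wires $W_0,W_1$ of $L$ variables each, such that only the first variable of $W_j$ has neighbours in $S\setminus W_j$. The last variable of $W_j$ is the \emph{output} $o_j$. A \emph{host} is a marked instance $B$ obtained by adding variables to $S$, in new blocks, so that only $o_0$ and $o_1$ have neighbours outside $S$ and their value $0$ is compatible with all values outside $S$. The first variable of $W_j$ is then at distance at least $L$ from every variable of $B\setminus S$.

\begin{definition} \label{def:switch}
$S$ is a \emph{$(\Q,\rho)$-switch} if the following hold for every host $B$.
\begin{description}
\item[(Release)] For each $j\in\{0,1\}$, some sequence of eliminations by $\Q$ in $B^*$, all at variables of $S$, removes $1$ from $\D(o_j)$. This sequence is valid whichever ordinary values have been eliminated outside $S$.
\item[(Hold)] For each $\rho$-local sequence on $B^*$, there is a $j\in\{0,1\}$ such that no variable of $W_j$ loses the value $1$. We say that $W_j$ is \emph{held}.
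\end{description}
\end{definition}

\subsection{Rules of reach zero}

\begin{lemma} \label{lem:switch0}
If $\Q$ is a stable rule of reach $0$ that subsumes NS and is not subsumed by FS, then there is a $(\Q,0)$-switch.
\end{lemma}

\begin{proof}
Here $L=1$, so $W_j$ consists of $o_j$ alone and a repair changes just one variable. Take the template of Lemma~\ref{lem:cond} and let $Z=\{0,1\}\times A$. The switch has variables $x$, $o_0$, $o_1$ and the variables of $Y$, and $Y$ forms a single block. The domains are
\[
\D(x)=\{t_z \mid z\in Z\},\qquad
\D(y)=Z\cup\{z^+ \mid z=(j,a)\in Z,\ y_a=y\}\quad (y\in Y).
\]
We say that both $z$ and $z^+$ have \emph{index} $z$. Values of distinct variables of $Y$ are compatible if and only if they have the same index. For each $z=(j,a)$ we forbid two further pairs:
\[
(x=t_z,\ y_a=z) \qquad\text{and}\qquad (y_a=z^+,\ o_j=0).
\]

\emph{Release.} Give the label $a$ to all values with index $(0,a)$ or $(1,a)$, and give one arbitrary label to all wildcards of $Y$. Since $Y$ is a block, the first condition of Lemma~\ref{lem:cond} holds in $B^*$. The only value of $B$ that is incompatible with $t_{(1-j,a)}$ is a value of $y_a$ with label $a$. So the values $t_{(1-j,a)}$ $(a\in A)$ allow $\Q$ to eliminate each $t_{(j,a')}$ $(a'\in A)$ in turn. After this, NS eliminates each $(j,a)^+$ in favour of $(j,a)$, and then eliminates $1$ from $\D(o_j)$.

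\emph{Hold.} By Lemma~\ref{lem:wild}, some $t_z$ survives the whole sequence, say with $z=(j,a)$. Consider the partial solution
\[
x=t_z,\qquad y_a=z^+,\qquad y=z\ \ (y\in Y\setminus\{y_a\}),\qquad o_j=1.
\]
Since $|Y|\geq2$, no variable of $Y$ can change its index on its own. The variable $y_a$ cannot change to $z$ because $x=t_z$, and $o_j$ cannot change because $y_a=z^+$. So the first elimination of one of these values would have no repair. Hence $o_j$ keeps the value $1$. \qed
\end{proof}

\subsection{Rules of positive reach}

When $\rho>0$, a rule can modify several variables at once, and the previous switch no longer holds. We use instead the fact that a snake substitution can lengthen the repairs needed for later eliminations. The switch will consist of two arrays of trees. Releasing the output of one array requires so many eliminations in the other array that one of its trees can no longer be repaired locally.

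The difficulty is that an unknown rule may be able to skip some of these eliminations. We deal with this using the theorem of Erd\H{o}s~\cite{erdos} that, for all integers $g$ and $k$, there is a finite graph with girth at least $g$ and chromatic number greater than $k$.

\begin{lemma} \label{lem:switch1}
If $\Q$ is a stable rule of positive reach that subsumes NS, then there is a $(\Q,\rho)$-switch for every $\rho\geq1$.
\end{lemma}

\begin{proof}
Take the template of Lemma~\ref{lem:snake}. Let $T$ be the tree of words over $Y$ of length at most $L$, in which the children of $w$ are the words $wy$ $(y\in Y)$. The empty word is the \emph{root}, words of length $L$ are \emph{leaves}, and all other words are \emph{inner}. Let $H$ be a graph with girth at least $2L$ and chromatic number greater than $L|T|$, and orient its edges acyclically. We use the following property.

\begin{itemize}
\item[$(\dagger)$] However the vertices of $H$ are coloured with at most $|T|$ colours, there is a monochromatic directed path $h_0\to\cdots\to h_L$. Its ends are at distance $L$ in the undirected graph $H$.
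\end{itemize}
Indeed, if there were no such path, we could pair the colour of each vertex with the length of the longest monochromatic directed path ending there, as in the Gallai--Roy theorem. This would be a proper colouring with at most $L|T|$ colours. A shorter path between $h_0$ and $h_L$ would give a cycle of length less than $2L$.

\smallskip
\emph{Construction.} For each $j\in\{0,1\}$, vertex $h$ of $H$ and word $w\in T$, create a variable $[j,h,w]$ with domain $\{\lambda,1\}\cup\{0_a\mid a\in A\}$. The values $0_a$ are its zeros. The variables with a given $j$ form \emph{array} $j$, and those with given $j$ and $h$ form \emph{tree} $(j,h)$. The value $\lambda$ is pinned at roots and ordinary elsewhere. The constraints are as follows.
\begin{enumerate}
\item Between a parent $[j,h,w]$ and its child $[j,h,wy]$, we forbid $(\lambda,e)$ for all $e\neq\lambda$, and we forbid $(0_a,\lambda)$ whenever $y_a=y$.
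\item For each inner word $w$ and arc $h\to h'$ of $H$, there is an arrow from $[j,h,w]$ to $[j,h',w]$.
\item Each inner variable of array $j$ is joined to each root of array $1-j$ by a directed path of arrows through $L$ fresh boolean variables.
\item Each root of array $j$ is joined to the first variable of $W_j$ by a directed path of arrows through $L$ fresh boolean variables.
\end{enumerate}
Observe that $1$ at a parent is compatible with every value of its children, and that across an arrow $\lambda$ is compatible only with the wildcard.

A path of length less than $L$ between two array variables is too short to pass through the connections in items 3 and 4. Each of its steps therefore moves along an edge of $T$ or an edge of $H$. Consequently, a root is at distance $L$ from the leaves of its tree, and for a path as in $(\dagger)$ the variables $[j,h_0,w]$ and $[j,h_L,w]$ are at distance at least $L$.

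\smallskip
\emph{Release.} Let $x$ be a root or an inner variable. Suppose that so far only values $1$ have been eliminated in the switch, that the children of $x$ still have the value $1$, and that every $p$ with an arrow $p\to x$ has lost it. We claim that $\Q$ eliminates $1$ from $\D(x)$.

Apply Lemma~\ref{lem:snake} with the children of $x$ in the role of $Y$, and with $b=1$, $t_a=0_a$, $\lambda_y=\lambda$ and $\mu_y=1$. At each child, both $\lambda$ and $1$ are ordinary, and $\lambda\preceq_x 1$ by the observation above. The value $0_a$ is compatible with all values of the children except $\lambda$ at the child indexed by $y_a$. It has the same supports as $1$ at the parent of $x$, if there is one. It has all the supports of $1$ on outgoing arrows, and by our supposition also on incoming arrows. This proves the claim.

To release $o_j$, first eliminate $1$ from the inner variables $[1-j,h,w]$. Do so in order of increasing length of $w$ and, for each $w$, in a topological order of $H$. The claim applies at every step. Next use NS to eliminate the value $1$ along the wires leading to the roots of array $j$. Array $j$ is still untouched, so the claim now applies to each of its roots. Finally, NS eliminates $1$ along the wires leaving these roots and along $W_j$.

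\smallskip
\emph{Hold.} Fix a $\rho$-local sequence. No value $\lambda$ is ever eliminated. For consider the first such elimination, and assign $\lambda$ to the whole tree concerned. A repair keeps the pinned value at the root, and this forces $\lambda$ throughout the tree.

Call a directed path of arrows a \emph{chain}. Assigning $1$ to all variables of a chain gives a partial solution, because every constraint of the switch allows $(1,1)$. If a repair changes one of these variables, then it changes all earlier variables of the chain as well.

Let $F_j$ consist of the roots of array $j$, the wires leaving these roots, and $W_j$. If no variable of $F_0\cup F_1$ loses the value $1$, we are done. Otherwise let $\tau$ be the first step at which this happens, and choose $j$ so that the variable $u$ concerned lies in $F_{1-j}$. We will show that $W_j$ is held.

We claim that, just before step $\tau$, there is a tree $(j,h)$ in which every inner variable has lost the value $1$. If not, colour each vertex $h$ with an inner word $w$ such that $[j,h,w]$ still has this value. By $(\dagger)$ there is a directed path $h_0\to\cdots\to h_L$ of a single colour $w$. There is a chain that starts with
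\[
[j,h_0,w]\to\cdots\to[j,h_L,w],
\]
continues to a root of array $1-j$, and ends at $u$. Consider the first elimination of a value $1$ on this chain. It occurs no later than step $\tau$, and therefore at a variable after $[j,h_L,w]$. A repair of the all-ones assignment to the chain must change both $[j,h_0,w]$ and $[j,h_L,w]$. These are at distance at least $L$, contradicting Lemma~\ref{lem:wild}. This proves the claim.

Take such a tree $(j,h)$ and the chain from its root to $o_j$. This chain lies in $F_j$ and includes all of $W_j$. Suppose that one of its variables loses the value $1$, and consider the first step at which this happens. This step comes after $\tau$. Assign $1$ to the chain and $\lambda$ to all non-root variables of the tree. This is a partial solution whose values are all present.

A repair must change the root, and must give it some value $0_a$, since $\lambda$ is pinned there. The child indexed by $y_a$ then cannot keep the value $\lambda$. It is an inner variable, so it has lost $1$ and must also take a zero. Repeating this argument down the tree, we reach a leaf that cannot keep $\lambda$. So the repair changes both the root and a leaf, again contradicting Lemma~\ref{lem:wild}. Hence $W_j$ is held. \qed
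\end{proof}

\section{Optimal sequences of eliminations} \label{sec:optimal}

We can now prove the main theorem. The case of most interest is $\R=\Q$, but the proof also covers stronger rules that need not be stable.

\begin{theorem} \label{thm:main}
Let $\Q$ be a stable rule that subsumes NS and is not subsumed by FS. Let $\R$ be a local rule that subsumes $\Q$, and that has reach $0$ if $\Q$ has reach $0$. There are constants $c$ and $d$ such that the following hold for instances with domains of size at most $d$ in which every value occurs in a solution.
\begin{enumerate}
\item There are instances of arbitrarily large size $N$ with one convergent sequence of eliminations by $\R$ of length at most $c$ and another of length at least $N/c$.
\item For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish instances of size $N$ that have a sequence of at least $N/c$ eliminations by $\R$ from those in which every such sequence has length at most $N^{\varepsilon}$.
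\end{enumerate}
In particular, for every $\varepsilon\in(0,1)$, the maximum number of eliminations by $\R$ is NP-hard to approximate within a factor of $N^{1-\varepsilon}$.
\end{theorem}

\begin{proof}
Let $\rho$ be the reach of $\R$. It is positive if and only if the reach of $\Q$ is positive. So Lemma~\ref{lem:switch0} or Lemma~\ref{lem:switch1} provides a $(\Q,\rho)$-switch, which is a fixed finite object.

Let $\phi$ be a CNF formula with variables $X_1,\ldots,X_n$ and $m$ clauses, each with at most three literals, and let $M\geq n+m$. We construct a marked instance $B$ from three kinds of component.
\begin{itemize}
\item[$\bullet$] For each $X_i$ there is a copy of the switch. Its wire $W_1$ represents the literal $X_i$ and its wire $W_0$ represents $\overline{X_i}$.
\item[$\bullet$] For each clause $C$ there is a variable $g_C$, whose values are the literals of $C$ and an extra value $\bot$. The value $\ell$ is incompatible with the value $1$ of the output of the wire representing $\ell$.
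\item[$\bullet$] There is a wire $q_1\to\cdots\to q_{M+1}$, called the \emph{tail}, in which the value $0$ of $q_{M+1}$ is pinned. For each clause $C$, $g_C=\bot$ is incompatible with $q_1=0$.
\end{itemize}
Then $B$ is a host for each copy of the switch. The instance $B^*$ has bounded domains, has size $N=\Theta(M)$, and can be constructed in time polynomial in $M$.

Suppose first that $\phi$ has a satisfying assignment. In each switch, release the output that represents the true literal. In each $\D(g_C)$, a true literal is then compatible with all remaining values of the other variables of $B$, so NS eliminates $\bot$. After this, NS eliminates $1$ from $q_1,\ldots,q_M$ in turn. We obtain a sequence of at least $M$ eliminations by $\Q$, and hence by $\R$.

For the upper bounds we prove the following.

\begin{itemize}
\item[$(\ddagger)$] If a $\rho$-local sequence holds the wires of all literals of some clause $C$, then it has length $O(n+m)$, independently of $M$.
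\end{itemize}
By Lemma~\ref{lem:wild} only values of $B$ are eliminated, and $B$ has $O(n+m)$ values outside the tail. So it suffices to show that the tail loses no value. The all-zero assignment to the tail has no repair, because the pinned value $q_{M+1}=0$ forces all the others. Thus no $0$ is eliminated from the tail. The value $1$ of $q_{M+1}$ is its only ordinary value, so it also survives.

Now assign $1$ to the wires of the literals of $C$, $\bot$ to $g_C$, and $1$ to $q_1,\ldots,q_M$. This is a partial solution. Suppose that one of its values is eliminated, and consider the first such step. Since the wires of the literals are held, the variable concerned lies outside the switches. A repair changes this variable, so it cannot change the first variable of any of these wires, which is at distance at least $L$. But these first variables force $1$ along their wires, hence $g_C=\bot$, and hence $q_1=\cdots=q_M=1$. So there is no repair, and $(\ddagger)$ follows.

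For part 1, let $\phi$ consist of the single clause $(X_1)$ and let $M$ grow. The sequence constructed above extends to a convergent sequence of length at least $M$. Alternatively, release $o_0$ and then apply $\R$ in any order until convergence. The wire $W_0$ is not held, so $W_1$ is. By $(\ddagger)$, this convergent sequence has length $O(1)$.

For part 2, we reduce from the satisfiability of $\phi$, which is NP-complete~\cite{karp}. Put $M=(n+m)^{\lceil 2/\varepsilon\rceil}$. If $\phi$ is satisfiable, there is a sequence of length at least $M\geq N/c$, for a suitable constant $c$. Suppose that $\phi$ is unsatisfiable and consider any sequence of eliminations by $\R$. Choose a held wire in each switch and declare its literal false. This truth assignment falsifies some clause. By $(\ddagger)$ the sequence has length $O(n+m)$, which is at most $N^{\varepsilon}$ for all sufficiently large formulas. The last assertion follows by applying part 2 with $\varepsilon/2$. \qed
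\end{proof}

The exponent cannot be improved, since every convergent sequence is within a factor of $N$ of the optimum. Combining part 1 with Proposition~\ref{prop:stable} and Theorem~\ref{thm:FS} gives a characterisation of full substitution, which needs no complexity assumption.

\begin{corollary} \label{cor:FS}
FS is an order-independent stable rule that subsumes NS, and it subsumes every other such rule.
\end{corollary}

For rules that contain those of~\cite{cooper}, conditions (S1)--(S4) are not needed.

\begin{corollary}
The conclusions of Theorem~\ref{thm:main} hold for every local rule that subsumes SS, with $d=5$, and for every rule of reach $0$ that subsumes CNS. In particular, they hold for SS, CNS and SCSS.
\end{corollary}

\begin{proof}
Take $\Q$ to be SS or CNS. The two examples in the introduction show that neither is subsumed by FS. For SS, the example $x=y$ gives a template with $|A|=1$. The largest domains of $B^*$ are then those of the clause variables, which contain at most three literals, $\bot$ and $*$. \qed
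\end{proof}

The second case includes the strongest rule of reach $0$, which eliminates the values called removable in~\cite{bcm} and replaceable in~\cite{fw}. Finally, on acyclic instances there is no room at all above NS.

\begin{corollary}
On arc-consistent instances whose constraint graph is a forest, every order-independent stable rule that subsumes NS coincides with NS.
\end{corollary}

\begin{proof}
In such an instance, every value and every compatible pair of values of two neighbours extends to a solution. So a full substitute for $b$ is compatible with all supports of $b$, and FS coincides with NS. Now apply Corollary~\ref{cor:FS}. \qed
\end{proof}

\section{Discussion and Conclusion}

The intractability found in~\cite{cooper} does not depend on the details of snake substitution or conditioning. It appears, in a much stronger form, as soon as a stable strengthening of NS eliminates one value that full substitution would keep. Weakening SS or CNS does not help while the rule remains stable, contains NS and goes beyond FS. Nor does strengthening SS with longer snakes or more conditioning variables, as long as repairs remain within a bounded distance.

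Some hypotheses of the kind we have made are necessary. The rule that eliminates any value whose removal preserves satisfiability is order-independent, since it reduces every satisfiable instance to singleton domains, but it is not local. Using this rule on two-variable instances and NS on all others gives a local order-independent rule beyond FS, which violates (S2). We have not determined whether each of the other three conditions is needed.

We do not claim that every stable rule between NS and FS is order-independent, and FS itself is intractable to test. It would be useful to know which of its polynomial-time special cases are order-independent. Our bounds also concern the worst case, and the switch for rules of positive reach is large, although of constant size. How much the order of eliminations matters on instances arising in practice is a question for experiment.

\end{document}
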